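# CALMNESS AND SURFACE AREA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint $g(x)\in C+u$ is considered, where $C$ is an arbitrary closed subset of a separable normed space and $u$ is random with an arbitrary law. Over all problems whose optimal values lie in $[0,1]$, the largest mean modulus of calmness equals the best constant in a $1/t$ tail bound for the least exact penalty parameter. Both equal the largest surface area, measured with the law of $u$, of a finite union of translates of $-C$. In finite dimensions this identifies the compact constraint sets for which Clarke's generic calmness theorem holds with a locally integrable modulus. For closed convex cones in separable Banach spaces under Gaussian perturbation, the worst-case tail is computed exactly, and the cones are divided into three classes according to how large the set of calm perturbations must be.

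**Key words.** calmness, exact penalization, value function, Minkowski content, Gaussian measure

**AMS(MOS) subject classifications.** 90C31, 49J52, 90C48, 28A75

## 1. Introduction.

Exact penalization replaces a constraint by a multiple of its violation. Burke [6] showed that this succeeds precisely when the problem is calm in the sense of Clarke and Rockafellar, with the modulus of calmness as the penalty parameter. Much of the appeal of calmness comes from a theorem of Clarke [8], [9, §6.4]: for finitely many inequality constraints it holds for almost every right-hand side, with no constraint qualification. For a general closed constraint set, [6, §3] addresses only density, only in finite dimensions, and points out that this falls short of Clarke's conclusion.

We show that one geometric quantity governs the extension of Clarke's theorem, and that it gives the sharp bound on the penalty parameter. The problems in question are

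$$(\mathcal P_u)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C+u .$$

Here $X$ is a normed space, $Y\ne\{0\}$ is a separable normed space with closed unit ball $\mathbb B$, and $C\subset Y$ is nonempty and closed. The maps $f:X\to\mathbb R\cup\{+\infty\}$ and $g:X\to Y$ are arbitrary. The optimal value of $\mathcal P_u$ is denoted by $V(u)$.

DEFINITION 1.1. If $V(u)$ is finite, set

$$a_V(u):=\limsup_{v\to u}\frac{(V(u)-V(v))_+}{\|u-v\|},\qquad \alpha_V(u):=\sup_{v\ne u}\frac{(V(u)-V(v))_+}{\|u-v\|}.$$

We call $a_V(u)$ the *modulus of calmness*. As in [6, (2.1)], $\mathcal P_u$ is *calm* if $a_V(u)<\infty$.

*Remarks.* (1) For $t\ge 0$,

$$\inf_x\{f(x)+t\operatorname{dist}(g(x)|C+u)\}=\inf_v\{V(v)+t\|v-u\|\}.$$

Thus $\alpha_V(u)$ is the least globally exact penalty parameter. Always $a_V\le\alpha_V$, and for bounded $V$ they are finite at the same points.

(2) Suppose that $X$ and $Y$ are finite-dimensional, $f$ and $g$ are locally Lipschitz, and $t>a_V(u)$. Each global solution of $\mathcal P_u$ then locally minimizes the penalty function [6, Prop. 2.1], and so has a Lagrange multiplier of norm at most $t$.

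DEFINITION 1.2. Let $\mathcal V$ be the set of all value functions with $0\le V\le1$ on $Y$, as $X$, $f$, and $g$ vary and $C$ stays fixed. For $E\subset Y$ put $E^r:=\{u:\operatorname{dist}(u|E)<r\}$. For a Borel probability measure $\mu$ on $Y$, set

$$\Gamma_\mu(C):=\sup\Big\{\frac{\mu(E^r\setminus E)}{r}:\ r>0,\ E=A-C,\ A\subset Y\text{ finite}\Big\}.$$

Thus $\Gamma_\mu(C)$ is a largest surface area in the sense of Minkowski. We complete $\mu$, and use outer measures and integrals for nonmeasurable objects.

THEOREM 1.1. *For every nonempty closed $C\subset Y$ and every Borel probability measure $\mu$,*

$$\sup_{V\in\mathcal V}\int a_V\,d\mu\;=\;\sup_{V\in\mathcal V}\,\sup_{t>0}\ t\,\mu\{\alpha_V>t\}\;=\;\Gamma_\mu(C).$$

*The suprema are unchanged if we require that $X=Y$, that $g$ be the identity, and that $f$ be Lipschitz. If $\Gamma_\mu(C)<\infty$, then $V$, $a_V$, and $\alpha_V$ are $\mu$-measurable for every $V\in\mathcal V$.*

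The proof uses two facts. The optimal value of the penalized problem is again a value function for the same set $C$, and its slope is at least the penalty parameter wherever $V$ is lower semicontinuous and the penalty is not exact.

For the first fact, note that $\mathcal V$ consists of the functions

$$V(u)=\inf_{c\in C}\varphi(u+c),\qquad \varphi:Y\to[0,1]. \tag{1.1}$$

Given a problem, take $\varphi(y)=\min\{1,\inf\{f(x):g(x)=y\}\}$. Given $\varphi$, take $f=\varphi$ and $g$ the identity. It follows that $\mathcal V$ is closed under finite minima and under the envelopes

$$V^{t,\rho}(u):=\inf_{\|h\|<\rho}\{V(u+h)+t\|h\|\},\qquad t>0,\quad 0<\rho\le\infty,$$

because both operations can be performed on $\varphi$.

For the second fact, given a bounded function $U$, write

$$U_r(u):=\inf_{\|h\|<r}U(u+h),\qquad DU(u):=\liminf_{n\to\infty}\,n\,\big(U(u)-U_{1/n}(u)\big).$$

LEMMA 1.2. *Let $V\in\mathcal V$ and $W=V^{t,\rho}$. If $W(u)<V_r(u)$ for some $r>0$, then $W(u)-W_s(u)\ge ts$ for $0<s\le r$. In particular, $DW(u)\ge t$.*

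*Proof.* Given $\varepsilon>0$, choose $\|h\|<\rho$ with

$$V(u+h)+t\|h\|<\min\{V_r(u),W(u)+\varepsilon\}.$$

Then $\|h\|\ge r$. For $0<s'<s$ we have

$$W_s(u)\le W(u+s'h/\|h\|)\le V(u+h)+t(\|h\|-s')<W(u)+\varepsilon-ts'.$$

Let $\varepsilon\downarrow0$ and $s'\uparrow s$. □

*Proof of Theorem 1.1.* Write $\Gamma=\Gamma_\mu(C)$.

*Step 1: the lower bounds.* Let $A$ be finite and nonempty, and let $E=A-C$, a closed set. For $\varphi=\min\{1,\operatorname{dist}(\cdot|A)/r\}$, formula (1.1) gives $V=\min\{1,\operatorname{dist}(\cdot|E)/r\}$. Then $\alpha_V\ge a_V=1/r$ on $E^r\setminus E$. Letting $t\uparrow1/r$ in the second supremum, we see that both suprema are at least $\mu(E^r\setminus E)/r$. Hence both are at least $\Gamma$. From now on assume that $\Gamma<\infty$.

*Step 2: a coarea estimate.* Let $E=A-C$ with $A$ any nonempty set, and let $\{y_n\}$ be dense in $A$. Put $E_n=\{y_1,\dots,y_n\}-C$ and $E_\infty=\bigcup_nE_n$. Then $E_\infty\subset E\subset E^r=\bigcup_nE_n^r$, and

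$$\mu(E^r)-\mu(E_\infty)=\lim_n\mu(E_n^r\setminus E_n)\le\Gamma r.$$

Since $r$ is arbitrary, $E$ is measurable, and

$$\mu(E^r\setminus E)\le\Gamma r. \tag{1.2}$$

Let $U\in\mathcal V$. By (1.1), each set $\{U<s\}$ has the form $A-C$, so $U$ is measurable. So are $a_U$ and $\alpha_U$, which are the upper limit at $0$ and the supremum of $(U-U_r)/r$ over rational $r>0$. Since $\{U_r<s\}=\{U<s\}^r$,

$$\int(U-U_r)\,d\mu=\int_0^1\mu\big(\{U<s\}^r\setminus\{U<s\}\big)\,ds\le\Gamma r.$$

With Fatou's lemma this yields

$$U_r\uparrow U\ \text{ a.e. as } r\downarrow0,\qquad \int DU\,d\mu\le\Gamma\qquad(U\in\mathcal V). \tag{1.3}$$

*Step 3: the tail.* Let $V\in\mathcal V$ and $W=V^{t,\infty}$, so that $\{\alpha_V>t\}=\{W<V\}$. By (1.3) for $V$, almost every point of this set satisfies $W<V_r$ for some $r$. There $DW\ge t$ by Lemma 1.2. Now (1.3) for $W$ gives $t\,\mu\{\alpha_V>t\}\le\Gamma$.

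*Step 4: the mean.* The bound just obtained is not integrable in $t$, and (1.3) controls only a lower limit. We therefore combine many penalty parameters in one envelope, assigning smaller parameters to much smaller radii.

Fix $\eta,\varepsilon>0$ and an integer $J\ge1$. Put $t_j=j\eta$ and $\rho_J=1$. For $j=J,J-1,\dots,1$ in turn, set $W^j=V^{t_j,\rho_j}$. We have $W^j<V$ on $\{a_V>t_j\}$. By (1.3) we may choose $\rho_{j-1}\in(0,\rho_j)$ so small that

$$B_j:=\{a_V>t_j\}\cap\{W^j<V_{\rho_{j-1}}\}$$

satisfies $\mu(B_j)\ge\mu\{a_V>t_j\}-\varepsilon$.

Let $W=\min_jW^j\in\mathcal V$, and let $u\in B_j$. If $i<j$, then

$$W^i(u)\ge V_{\rho_i}(u)\ge V_{\rho_{j-1}}(u)>W^j(u).$$

Hence $W(u)=W^i(u)$ for some $i\ge j$, and for this index $W^i(u)<V_{\rho_{j-1}}(u)$. Since $W\le W^i$ with equality at $u$, Lemma 1.2 gives

$$DW(u)\ge DW^i(u)\ge t_i\ge t_j.$$

Therefore

$$\eta\sum_{j=1}^J\big(\mu\{a_V>j\eta\}-\varepsilon\big)\le\eta\sum_{j=1}^J\mu\{DW\ge j\eta\}\le\int DW\,d\mu\le\Gamma .$$

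Let $\varepsilon\downarrow0$, then $J\to\infty$, and then $\eta\downarrow0$. We obtain $\int a_V\,d\mu\le\Gamma$. □

The restriction $0\le V\le 1$ can be removed as follows.

COROLLARY 1.3. *Suppose that $\Gamma_\mu(C)<\infty$. For arbitrary $f$ and $g$ and real $b<b'$,*

$$\int_{\{b<V<b'\}}a_V\,d\mu\le(b'-b)\,\Gamma_\mu(C).$$

*In particular, $\mathcal P_u$ is calm for $\mu$-almost every $u$ at which $V$ is finite.*

*Proof.* Truncate $V$ to $[b,b']$ and rescale the result to a function $U$ with values in $[0,1]$. Truncation commutes with infima, so $U$ has the form (1.1). On $\{b<V<b'\}$ we have $a_V=(b'-b)a_U$. □

Clarke's argument rests on the monotonicity of $V$. That approach extends to convex cones with interior through the differentiability theorems of Chabrillac and Crouzeix [7], Borwein, Burke, and Lewis [4], and Duda [11]. Theorem 1.1 needs no order structure, and its bounds are sharp for every individual pair $(C,\mu)$. For exactness at a fixed right-hand side, see Dolgopolik [10].

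Several ingredients are classical. The function $V^{t,\infty}$ is the Pasch–Hausdorff envelope [17, Chap. 9]. The integration over levels in Step 2 is the usual proof of the coarea inequality; see [1, Lemma 3.2]. Surface areas of unions of translates of a ball are estimated in [13], [14]. We have not found the identity of Theorem 1.1 in the literature.

In §2 we show that the finiteness of $\Gamma_\mu(C)$ is forced by statements that contain no uniform constant. Section 3 treats particular sets in finite dimensions, and §4 treats cones in Banach spaces.

## 2. Other formulations of the area condition.

For compact $C$ in finite dimensions, failure of the condition is witnessed by a single problem. Lebesgue measure is denoted by $|\cdot|$.

THEOREM 2.1. *Let $Y$ be finite-dimensional and $C$ compact. The following are equivalent.*

(i) *$\Gamma_\mu(C)<\infty$ whenever $\mu$ is the uniform distribution on a ball.*

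(ii) *For every $V\in\mathcal V$, the modulus $a_V$ is locally integrable.*

(iii) *For every $V\in\mathcal V$ and every ball $Q$, $\ \sup_{t>0}t\,|\{u\in Q:\alpha_V(u)>t\}|<\infty$.*

*In* (ii) *and* (iii) *it suffices to consider continuous $f$ with $g$ the identity.*

*Proof.* By Theorem 1.1, (i) implies (ii) and (iii). Suppose that (i) fails for a ball $Q$. For finite $A$ put $q(A,r)=|E^r\setminus E|/r$, where $E=A-C$.

We claim that for all $\varepsilon\in(0,1)$ and $M>0$ there are $r<\varepsilon$ and a finite $A$ with $0\in A\subset\varepsilon\mathbb B$ and $q(A,r)>M$. The quotients in Definition 1.2 with $r\ge\varepsilon$ are at most $1/\varepsilon$, so those with $r<\varepsilon$ are unbounded. For such $r$, points of $A$ outside the bounded set $Q+C+\mathbb B$ have no effect in $Q$ and may be discarded. Partition that set into finitely many pieces of diameter at most $\varepsilon$. The claim follows because $q$ is subadditive in $A$ and invariant under translations of $A$.

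Set $\delta_0=1$. For $j=1,2,\dots$, use the claim to choose a finite $A_j$ with $0\in A_j\subset\frac12\delta_{j-1}\mathbb B$, and numbers $0<\delta_j<r_j<\frac12\delta_{j-1}$, such that the open set

$$\Omega_j:=\{u:\delta_j<\operatorname{dist}(u|A_j-C)<r_j\}$$

has $|\Omega_j|>4^jr_j$. These choices ensure that

$$i>j\ \text{ and }\ \operatorname{dist}(y|A_i)<r_i\quad\Longrightarrow\quad\operatorname{dist}(y|A_j)\le\|y\|<\delta_j. \tag{2.1}$$

Let $\theta_j$ equal $0$ on $[0,\delta_j]$, equal $1$ on $[r_j,\infty)$, and be affine in between. Take $g$ to be the identity and

$$f(y)=\sum_{i\ge1}2^{-i}\theta_i(\operatorname{dist}(y|A_i)).$$

Let $u\in\Omega_j$ and $y\in u+C$. Then $\operatorname{dist}(y|A_j)>\delta_j$, so by (2.1) each term with $i>j$ equals $2^{-i}$. If $y$ nearly minimizes $\operatorname{dist}(\cdot|A_j)$ on $u+C$, then $\operatorname{dist}(y|A_j)<r_j$, and by (2.1) the terms with $i<j$ vanish. Hence

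$$V(u)=2^{-j}\theta_j(\operatorname{dist}(u|A_j-C))+2^{-j}\qquad(u\in\Omega_j).$$

On $\Omega_j$ we thus have $\alpha_V\ge a_V>t_j:=2^{-j}/r_j$, while $t_j|\Omega_j|>2^j$. All the $\Omega_j$ lie in the bounded set $\mathbb B-C$, so (ii) and (iii) both fail. □

The next formulation holds in the full generality of §1. It asks that countably many independently perturbed problems, whose values have summable ranges, almost surely admit a common exact penalty parameter. The argument follows the pattern of Stein's maximal principle [18].

PROPOSITION 2.2. *Let $u_1,u_2,\dots$ be independent with law $\mu$. Then $\Gamma_\mu(C)<\infty$ if and only if*

$$\sup_j\,w_j\,\alpha_{V_j}(u_j)<\infty\quad\text{almost surely}$$

*for every sequence $(V_j)$ in $\mathcal V$ and every summable sequence of weights $w_j>0$.*

*Proof.* By Theorem 1.1, the supremum exceeds $t$ with probability at most $\Gamma_\mu(C)\sum_jw_j/t$.

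Conversely, let $\Gamma_\mu(C)=\infty$. For each $n$ choose a Lipschitz $V\in\mathcal V$ and $t_n>0$ such that $p_n:=\mu\{\alpha_V>t_n\}$ satisfies $t_np_n\ge4^n$. List this function $\lceil1/p_n\rceil$ times, each time with weight $n/t_n$. The total weight is at most $\sum_n2n4^{-n}$. With probability at least $1-e^{-1}$, some member of the $n$th group has $w_j\alpha_{V_j}(u_j)>n$. By independence, this almost surely happens for infinitely many $n$. □

*Remark.* Integrability in Theorem 2.1(ii) cannot be weakened to finiteness almost everywhere. Let $C\subset\mathbb R$ consist of $0$ and the sets $\{\frac12 4^{-j}\le|y|\le4^{-j}\}$, $j\ge0$. Since $C$ has infinitely many gaps, (i) fails.

Given $V$ and $\varphi$ as in (1.1), let $T$ be the set of $u$ such that every neighborhood of $u$ contains a $y$ with $\varphi(y)<V(u)$. If $u,u'\in T$ and $u-u'\in\operatorname{int}C$, then $V(u')<V(u)$, and by symmetry $V(u)<V(u')$. Thus $\overline T-\overline T$ misses $\operatorname{int}C$, and $T$ is null by Steinhaus's theorem.

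If $u\notin T$, then for large $n$ replacing $C$ by $C\cup[-1/n,1/n]$ in (1.1) gives a minorant of $V$ that agrees with $V$ at $u$. These countably many minorants are calm almost everywhere by Proposition 3.1 below, and hence so is $V$.

We do not characterize this weaker property for all closed sets. Corollary 3.2 does so for a broad class of finite unions of convex sets.

## 3. Constraint sets in finite dimensions.

Throughout this section $Y$ is finite-dimensional.

PROPOSITION 3.1. (a) *For nonempty closed $C$ and $C'$, $\ \Gamma_\mu(C\cup C')\le\Gamma_\mu(C)+\Gamma_\mu(C')$. If $C$ is a union of translates of $C'$, then $\Gamma_\mu(C)\le\Gamma_\mu(C')$.*

(b) *If $C$ is compact and convex with nonempty interior and $\mu$ is uniform on a ball, then $\Gamma_\mu(C)<\infty$.*

(c) *If $|C\cap(c+2\varepsilon\mathbb B)|=0$ for some $c\in C$ and $\varepsilon>0$, then some lower semicontinuous $V\in\mathcal V$ has $a_V=\infty$ almost everywhere on $\varepsilon\mathbb B$.*

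*Proof.* (a) The first assertion follows from the definition and the second from (1.2).

(b) Let $c_0+2\rho\mathbb B\subset C$, and let $e_1,\dots,e_N$ be a $\rho$-net in $c_0-C$. By convexity, each $c\in C$ has an index $i$ with $c+s(e_i+\rho\mathbb B)\subset C$ for $0\le s\le1$. So for $E=A-C$ with $A$ finite and $r<\rho$, the set $E^r\setminus E$ is covered by the sets

$$S_i=\{u\notin E:\ u-se_i\in E\text{ for all }s\in[r/\rho,1]\}.$$

No two points of $S_i$ differ by $se_i$ with $s\in[r/\rho,1]$. Hence $\int_0^1 1_{S_i}(u+se_i)\,ds\le r/\rho$ for every $u$. Integrating over a sufficiently large ball gives $\mu(S_i)\le Mr$, with $M$ independent of $A$ and $r$. The quotients with $r\ge\rho$ are at most $1/\rho$.

(c) Let $N_j$ be a finite $4^{-j}$-net in $c+\varepsilon\mathbb B$. Put $\varphi(y)=1-2^{-j}$ if $j$ is the first index with $y\in N_j$, and $\varphi(y)=1$ if there is none. The sublevel sets of $V$ at levels below $1$ are finite unions of translates of $-C$, so $V$ is lower semicontinuous. By hypothesis, almost every $u\in\varepsilon\mathbb B$ lies in no $N_j-C$, and then $V(u)=1$. But $u$ is within $4^{-j}$ of a point of $N_j-c$, where $V\le1-2^{-j}$. □

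COROLLARY 3.2. *Let $C$ be a finite union of closed convex sets, each of which is compact, polyhedral, or a cone. The following are equivalent.*

(i) *For all $f$ and $g$, $\mathcal P_u$ is calm at almost every $u$ where $V$ is finite.*

(ii) *$\Gamma_\mu(C)<\infty$ whenever $\mu$ is uniform on a ball.*

(iii) *$C$ is the closure of its interior.*

*Proof.* If (iii) holds, then $C$ is the union of those pieces that have interior. Each such piece is a union of translates of a compact convex set with interior. Parts (a) and (b) give (ii), and Corollary 1.3 gives (i). If (iii) fails, some $c\in C$ lies in no piece with interior, and part (c) shows that (i) fails. □

*Remark.* For general closed sets, (iii) is insufficient even with linear data. Let $C\subset\mathbb R^2$ be the epigraph of a typical two-sided Brownian path $w$, and take $f(x)=x$ and $g(x)=(0,x)$ on $\mathbb R$. Then $V(u)=u_2+w(-u_1)$. By the law of the iterated logarithm and Fubini's theorem, calmness fails almost everywhere.

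Theorem 1.1 converts reverse isoperimetric inequalities into bounds on penalty parameters. We illustrate this with reverse convex constraints, where $V$ need not be monotone in any direction. Let $\gamma$ be the standard Gaussian measure on Euclidean $\mathbb R^m$, $m\ge2$. Ball [2] proved that the integral of its density over the boundary of a convex body is at most $4m^{1/4}$. Nazarov [15] proved that this order is attained.

COROLLARY 3.3. *Let $C$ be the complement of an open convex proper subset of $\mathbb R^m$. Then for all $V\in\mathcal V$ and $t>0$,*

$$\int a_V\,d\gamma\le4m^{1/4},\qquad \gamma\{\alpha_V>t\}\le 4m^{1/4}/t .$$

*Over this class of sets, the order $m^{1/4}$ is best possible in both bounds.*

*Proof.* The complement of $E=A-C$ is an intersection of convex sets. Hence $\{\operatorname{dist}(\cdot|E)\ge s\}$ is convex for $s>0$, and its boundary contains $\{\operatorname{dist}(\cdot|E)=s\}$. Ball's bound extends to unbounded convex sets by intersecting with large balls. The coarea formula therefore gives $\gamma(E^r\setminus E)\le4m^{1/4}r$.

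For sharpness, let $-C$ be the complement of the interior of one of Nazarov's bodies, take $A=\{0\}$, and let $r\downarrow0$. In both directions, Theorem 1.1 completes the proof. □

*Remark.* The density statement [6, Prop. 3.1] needs an additional hypothesis. It assumes that $f$ is lower semicontinuous, $g$ is continuous, and $V$ is bounded, and its proof infers that $V$ is lower semicontinuous. Take $X=\mathbb R^2$, $C=\{0\}\subset\mathbb R$, and $g(x)=x_1$. Put $f(p/q,q)=1/q$ for each fraction $p/q$ in lowest terms with $q\ge1$, and $f=1$ elsewhere. The points $(p/q,q)$ form a closed discrete set, so $f$ is lower semicontinuous. Yet $0<V\le1$ and $\liminf_{v\to u}V(v)=0$ for all $u$, so no $\mathcal P_u$ is calm. The statement is correct when $V$ is assumed lower semicontinuous.

## 4. Cone constraints in Banach spaces.

Let $Y$ be a separable Banach space and $C\ne Y$ a closed convex cone. By (1.1), $\mathcal V$ is now the set of functions $V:Y\to[0,1]$ that are *increasing*, meaning that $V(u+c)\ge V(u)$ for $c\in C$. Put

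$$\Lambda:=\{\ell\in Y^*:\ \|\ell\|=1,\ \ell\ge0\text{ on }C\}.$$

By separation, $e+\mathbb B\subset C$ if and only if $\ell(e)\ge1$ for all $\ell\in\Lambda$.

Let $\xi$ be a centered Gaussian vector whose law $\gamma$ has full support, and let $H$ be its Cameron–Martin space. We use the following standard facts [3]. The space $H$ is dense and continuously embedded in $Y$. The standard deviation $\sigma(\ell)$ of $\ell(\xi)$ is the norm of $\ell|_H$. For $0\ne e\in H$ we can write $\xi=\xi'+Ze/|e|_H$, where $Z$ is standard normal and independent of $\xi'$. Set

$$\kappa:=\inf\{|e|_H:\ e\in H,\ e+\mathbb B\subset C\}\in(0,\infty].$$

This number is finite exactly when $C$ has interior.

THEOREM 4.1. *For every $t>0$,*

$$\sup_{V\in\mathcal V}\gamma\{\alpha_V>t\}=\sup_{V\in\mathcal V}\gamma\{a_V>t\}=\mathbb P\Big(|Z|\le\frac{\kappa}{2t}\Big).$$

*Moreover, $\Gamma_\gamma(C)=\kappa/\sqrt{2\pi}$.*

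For standard Gaussian noise and Euclidean norms, $\kappa=\sqrt m$ for $m$ inequalities, $\kappa=\sqrt n$ for the cone of positive semidefinite $n\times n$ matrices, and $\kappa=\sqrt2$ for the second-order cone. The near-extremal problems come from the following lemma.

LEMMA 4.2. *Let $p\in\operatorname{conv}\Lambda$ and $\varepsilon>0$. There are an increasing $1$-Lipschitz function $F$ with $p-\varepsilon\le F\le p$, and a finite union $\mathcal N$ of sets $\{u:\psi(u)\in b+\varepsilon\mathbb Z\}$ with $0\ne\psi\in Y^*$, having the following property. On every ball that misses $\mathcal N$, $F$ differs by a constant from a member of $\Lambda$.*

*Proof.* Write $p=\sum_{i=1}^N\lambda_i\ell_i$ as a convex combination with $\lambda_i>0$ and distinct $\ell_i\in\Lambda$. For $z\in\mathbb R^N$ put

$$G(z)=\sup_{k\in\varepsilon\mathbb Z^N}G_k(z),\qquad G_k(z)=\lambda\cdot k+\min_i(z_i-k_i).$$

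The function $G$ is nondecreasing in each variable and $1$-Lipschitz for the maximum norm. We have $G(z)\le\lambda\cdot z$, and rounding $z$ down to the lattice gives $G(z)\ge\lambda\cdot z-\varepsilon$.

Adding a multiple of $(1,\dots,1)$ to $k$ does not change $G_k$. If $G_k(z)\ge\lambda\cdot z-\varepsilon$, then the coordinates of $z-k$ differ by at most $\varepsilon/\min_i\lambda_i$. So only finitely many functions $G_k$ matter on a bounded set, and there $G$ is a continuous selection from finitely many functions $z_i+\text{const}$.

Also $G(z+k)=G(z)+\lambda\cdot k$ for $k\in\varepsilon\mathbb Z^N$. Hence $G$ is locally of the form $z_i+\text{const}$ outside finitely many sets $\{z_i-z_j\in b+\varepsilon\mathbb Z\}$ with $i\ne j$. Take $F=G(\ell_1,\dots,\ell_N)$. □

A nondegenerate normal variable has a bounded density modulo $\varepsilon$. Therefore

$$\sup_{v\in Y}\mathbb P\big(\operatorname{dist}(v+\xi|\mathcal N)\le r\big)\to0\qquad(r\downarrow0). \tag{4.1}$$

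*Proof of Theorem 4.1.* The upper bound is trivial if $\kappa=\infty$. Otherwise let $e\in H$ satisfy $e+\mathbb B\subset C$. If $E=A-C$, then $E^r\subset E+re$. On each line $\tau\mapsto u+\tau e$, the set $(E+re)\setminus E$ occupies an interval of length at most $r$. Conditioning on $\xi'$ gives $\Gamma_\gamma(C)\le|e|_H/\sqrt{2\pi}$, so (1.3) applies.

Let $V\in\mathcal V$ and $W=V^{t,\infty}$. Since $W$ is increasing, $W_s(u)\ge W(u-se)$. By (1.3) and Lemma 1.2, almost every $u$ with $\alpha_V(u)>t$ satisfies

$$W(u)-W(u-se)\ge ts\quad\text{for all small }s>0.$$

A nondecreasing function from $\mathbb R$ to $[0,1]$ has derivative at least $t$ on a set of length at most $1/t$. Given $\xi'$, the event $\alpha_V(\xi)>t$ thus confines $Z$ to a set of length at most $|e|_H/t$. Its probability is at most $\mathbb P(|Z|\le|e|_H/(2t))$. Taking the infimum over $e$ proves the upper bound.

For the lower bound, put $d=\inf\{\sigma(p):p\in\operatorname{conv}\Lambda\}$. Suppose that $d>0$. Identify restrictions to $H$ with elements of $H$, and let $q$ be the point of least norm in the closed convex hull of $\Lambda|_H$. Then $\ell(q)\ge d^2$ for $\ell\in\Lambda$, so $e=q/d^2$ is admissible in the definition of $\kappa$ and has $|e|_H=1/d$. Thus in all cases

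$$d\le1/\kappa. \tag{4.2}$$

Take $t'>t$ and $F$ as in Lemma 4.2, and let $V$ be the truncation of $\frac12+t'F$ to $[0,1]$. Then $V\in\mathcal V$, and $a_V=t'$ almost everywhere on $\{|p|<1/(2t')-\varepsilon\}$. Letting $\sigma(p)\to d$, $\varepsilon\downarrow0$, and $t'\downarrow t$ gives the lower bound.

The value of $\Gamma_\gamma(C)$ now follows from Theorem 1.1. □

In infinite dimensions the translates of $\gamma$ are not all equivalent, so the center of the perturbation matters. Define

$$R(V):=\{v\in Y:\ \mathcal P_{v+\xi}\text{ is calm almost surely}\},\qquad \delta:=\inf\{\|p\|:p\in\operatorname{conv}\Lambda\}.$$

If $C$ has interior, then $\delta>0$. Hence exactly one of the following cases occurs.

THEOREM 4.3. (i) *If $C$ has interior, then $R(V)=Y$ for every $V\in\mathcal V$.*

(ii) *If $C$ has empty interior and $\delta>0$, then $R(V)$ is dense for every lower semicontinuous $V\in\mathcal V$. However, for some continuous $V\in\mathcal V$, $\mathcal P_\xi$ is almost surely not calm.*

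(iii) *If $\delta=0$, there is a continuous $V\in\mathcal V$ such that, for every $v\in Y$, $\mathcal P_{v+\xi}$ is almost surely not calm.*

*Proof.* Part (i) follows from Theorem 4.1, because $\mathcal V$ is invariant under translation.

*Density in* (ii). We claim that for finite $S\subset\mathbb B$ and $\varepsilon>0$ there is an $e$ with

$$\|e\|\le1/\delta,\qquad \operatorname{dist}(e+h|C)<\varepsilon\quad(h\in S). \tag{4.3}$$

Otherwise the convex set $\{(e+h)_{h\in S}:\|e\|\le1/\delta\}$ has positive distance from the cone $C^S$. Separation then gives functionals $\ell_h$, nonnegative on $C$, such that

$$\delta^{-1}\Big\|\sum_h\ell_h\Big\|<-\sum_h\ell_h(h)\le\sum_h\|\ell_h\|.$$

This contradicts the definition of $\delta$.

Let $V\in\mathcal V$ be lower semicontinuous. The envelopes $W^j=V^{4^j,\infty}$ are increasing and $4^j$-Lipschitz. The function

$$\Psi(v)=\sum_{j\ge1}2^{-j}\,\mathbb E\,W^j(v+\xi)$$

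is bounded and continuous. By Ekeland's principle [12], there is a dense set of points $v$ for which some $M$ satisfies $\Psi(v')\ge\Psi(v)-M\|v'-v\|$ for all $v'$. Fix such $v$ and $M$.

For $s>0$ and $h\in S$, (4.3) gives

$$W^j(u+sh)\ge W^j(u-se)-\min\{1,4^js\varepsilon\}.$$

Since $\Psi(v)-\Psi(v-se)\le Ms/\delta$, it follows that

$$\sum_j2^{-j}\,\mathbb E\Big[W^j(v+\xi)-\min_{h\in S}W^j(v+\xi+sh)\Big]\le\frac{Ms}{\delta}+\sum_j2^{-j}\min\{1,4^js\varepsilon\}.$$

Let $\varepsilon\downarrow0$. Then let $S$ increase, through finite sets containing $0$, to a dense subset of $\mathbb B$. Monotone convergence yields

$$\mathbb E\,\big(W^j-(W^j)_s\big)(v+\xi)\le2^jMs/\delta .$$

As $V$ is lower semicontinuous, Lemma 1.2 gives $DW^j\ge4^j$ at every point where $\alpha_V>4^j$. By Fatou's lemma,

$$\mathbb P\big(\alpha_V(v+\xi)>4^j\big)\le2^{-j}M/\delta .$$

Hence $v\in R(V)$.

*The examples in* (ii) *and* (iii). Put $T_j=\{0\}$ in case (ii) and $T_j=j\mathbb B$ in case (iii). Start with $\eta_1=\frac12$. Given $\eta_j$, set $\varepsilon_j=4^{-j}\eta_j/8$, and choose $p_j\in\operatorname{conv}\Lambda$ with

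$$\mathbb P\big(|p_j(v+\xi)|>\varepsilon_j\big)\le2^{-j}\qquad(v\in T_j).$$

This is possible in case (ii) by (4.2), since $\kappa=\infty$. It is possible in case (iii) because $\|p_j\|$ can be made arbitrarily small.

Let $F_j$ and $\mathcal N_j$ be given by Lemma 4.2 for $p_j$ and $\varepsilon_j$. By (4.1), choose $0<r_j\le\varepsilon_j$ with

$$\mathbb P\big(\operatorname{dist}(v+\xi|\mathcal N_j)\le r_j\big)\le2^{-j}\qquad(v\in Y),$$

and put $\eta_{j+1}=r_j/2$. Let $U^j$ be the truncation of $\eta_j/2+4^jF_j$ to $[0,\eta_j]$. Then $V=\sum_jU^j$ is continuous and belongs to $\mathcal V$, and $\sum_{i>j}\eta_i\le r_j$.

Fix $v\in\bigcup_jT_j$ and write $u=v+\xi$. By the Borel–Cantelli lemma, almost surely we have $|p_j(u)|\le\varepsilon_j$ and $\operatorname{dist}(u|\mathcal N_j)>r_j$ for all large $j$. For such $j$, $|4^jF_j|\le3\eta_j/8$ on $u+r_j\mathbb B$. On this ball, therefore, $U^j=4^j\ell+\text{const}$ for some $\ell\in\Lambda$.

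Choose $h$ with $\|h\|=r_j$ and $\ell(h)\le-r_j/2$. Since $\sum_{i<j}U^i$ has Lipschitz constant at most $4^j/3$,

$$\frac{V(u)-V(u+h)}{\|h\|}\ge\frac{4^j}{2}-\frac{4^j}{3}-1 .$$

As $r_j\to0$, we conclude that $a_V(u)=\infty$. □

The positive cone of $C[0,1]$ falls under (i). That of $c_0$ falls under (ii), since $\Lambda$ consists of probability vectors and $\delta=1$. The positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, fall under (iii), as one sees by averaging many functionals with disjoint supports.

Part (i) is essentially contained in [4], [11]. Examples of irregular monotone functions for cones without interior appear in [4], [5], and the special position of $c_0$ is familiar from the study of Haar null convex sets [16]. Parts (ii) and (iii) locate the dividing line for calmness: almost sure calmness holds around a dense set of centers, for every lower semicontinuous $V\in\mathcal V$, if and only if $\delta>0$.
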